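# A short proof of the Hessian inequality behind smoothing in Euclidean Jordan algebras

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baes extended Nesterov's smoothing technique to finite-dimensional Euclidean Jordan algebras by means of an upper bound on the Hessian of $u\mapsto\mathrm{tr}(u^k)$, for integers $k\ge2$. We prove this bound, with the same constant and in the same generality, by summing a one-variable Taylor inequality with nonnegative weights. The only results we quote for this purpose are the spectral theorem and the basic properties of the trace. The method is that of Klein's inequality for matrices. It also gives the strong convexity of the entropy on the trace-one elements with positive eigenvalues. Combined with Nesterov's scheme, it recovers Baes's $\mathcal O(1/\epsilon)$ iteration bounds.

## 1 Introduction

Euclidean Jordan algebras allow linear, second-order cone and semidefinite problems to be treated together. Nesterov's smoothing technique [Nes05], which he applied to symmetric matrices in [Nes07], was brought to this setting by Baes [Bae06]. The main result of Baes's paper (its inequality (3), proved in its Proposition 4.1) is that $P_k(u):=\mathrm{tr}(u^k)$ satisfies

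$$\langle P_k''(u)h,h\rangle\le k(k-1)\langle |u|^{k-2}h,h\rangle \tag{1}$$

for every integer $k\ge2$ and all elements $u,h$ of a finite-dimensional Euclidean Jordan algebra.

Baes's proof is the only one we know in this generality. It first computes the Hessian and then estimates it. The computation rests on the second-derivative formula for spectral functions, a substantial theorem in itself [Bae07, SS08], and on the Peirce decomposition relative to a Jordan frame. The estimate uses a simultaneous diagonalization of multiplication operators and polarized quadratic operators. A density argument then covers repeated eigenvalues. The related matrix bound of Juditsky and Nemirovski [JN08, Proposition 3.1] also starts from an exact Hessian formula. One consequence of (1), the strong convexity of the entropy, has a different proof in [BLLV25], through a data processing inequality and the joint convexity of relative entropy.

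Our proof never computes the Hessian, and so it needs none of these tools. We decompose $u$ and $u+th$ each in its own Jordan frame. The scalar products between the two frames are nonnegative, and the Taylor remainder of $P_k$ is the correspondingly weighted sum of Taylor remainders of $s\mapsto s^k$. An inequality between real numbers then finishes the argument.

For Hermitian matrices this way of lifting scalar inequalities is classical. It is the generalized Klein inequality [Pet94, Proposition 3], and it underlies the expansion of Bregman matrix divergences in [KSD09]. The closest precedent is the mean value trace inequality of Mackey, Jordan, Chen, Farrell and Tropp [MJC+14, Lemma 3.4], of which our inequality (6) is a Jordan-algebraic variant. Huang and Tropp [HT20, Section 5] likewise pass to a limit in an inequality of this kind. Our contribution is to observe that the lifting needs associativity only under the trace, and that it therefore proves (1) directly.

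Section 2 recalls what the smoothing technique requires, and Section 3 gives the algebraic background. The whole proof of (1) consists of Lemma 3.1, Lemma 4.1 and Proposition 4.1. The rest of Section 4 treats other trace functions, and Section 5 recovers the complexity bounds.

## 2 Smoothing techniques in convex optimization

This section is used only in Section 5. Let $Q$ be a nonempty compact convex subset of a finite-dimensional normed space. Let $d_1$ be a continuous function on $Q$, strongly convex with constant $\sigma_1>0$, with minimum $0$ and maximum $D_1$.

**Theorem 2.1 (Theorem 2 in [Nes05])** *Let $\psi$ be convex, with a gradient that is Lipschitz continuous on $Q$ with constant $L>0$. Nesterov's accelerated scheme with prox-function $d_1$ generates points $y_0,y_1,\ldots$ of $Q$ such that*

$$\psi(y_N)-\min_Q\psi\le\frac{4LD_1}{\sigma_1(N+1)(N+2)}.$$ ■

Suppose that a non-smooth objective $\phi$ has, for every $\mu>0$, a convex approximation $\phi_\mu$ with $\phi_\mu\le\phi\le\phi_\mu+\mu D$, whose gradient has Lipschitz constant $C/\mu$. Here $C,D>0$. Running the scheme on $\phi_\mu$ with $\mu:=\epsilon/(2D)$ gives

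$$\phi(y_N)-\min_Q\phi\le\epsilon\qquad\text{whenever}\qquad N+1\ge\frac4\epsilon\sqrt{\frac{CDD_1}{\sigma_1}}. \tag{2}$$

The role of a Hessian bound is to supply the constant $C$.

## 3 Euclidean Jordan algebras

Let $\mathcal J$ be a finite-dimensional Euclidean Jordan algebra with rank $r$ and unit $e$. Its product is bilinear and commutative, and obeys the Jordan identity $x(x^2y)=x^2(xy)$. A *Jordan frame* is a family of primitive idempotents $c_1,\ldots,c_r$ with sum $e$ such that $c_ic_j=0$ for $i\ne j$. We quote two textbook results.

**Theorem 3.1 (Spectral theorem)** *Each $u\in\mathcal J$ can be written as $u=\sum_{i=1}^r\lambda_i(u)c_i$, where $\{c_i\}$ is a Jordan frame. The real numbers $\lambda_1(u)\ge\cdots\ge\lambda_r(u)$, called eigenvalues, depend only on $u$.*

See [FK94], Theorem III.1.2. ■

**Proposition 3.1** *The trace $\mathrm{tr}(u):=\sum_i\lambda_i(u)$ is linear, and $\langle u,v\rangle:=\mathrm{tr}(uv)$ is a scalar product. It is associative, that is, $\langle xy,z\rangle=\langle y,xz\rangle$ for all $x,y,z\in\mathcal J$.*

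See [FK94], Propositions II.2.1 and II.4.3, and Section III.1. ■

Gradients and Hessians refer to this scalar product, whose norm satisfies $\|u\|^2=\sum_i\lambda_i(u)^2$.

For a real function $\varphi$ defined at the eigenvalues of $u$, put $\varphi(u):=\sum_i\varphi(\lambda_i(u))c_i$. This element does not depend on the frame, since it equals $p(u)$ for any polynomial $p$ that agrees with $\varphi$ at the eigenvalues. Clearly $\varphi(u)\psi(u)=(\varphi\psi)(u)$. The constant function $1$ gives $e$, and in particular $|u|^0=e$.

The next fact is standard too. We prove it because it is the only positivity property that we need.

**Lemma 3.1** *If $c$ and $c'$ are idempotents, then $\langle c,c'\rangle\ge0$.*

**Proof**
The operator $Lz:=cz$ is self-adjoint by Proposition 3.1. Substitute $x=c+tz$ in $x(x^2x)=x^2x^2$. Comparing the coefficients of $t$ gives $L+L^2+2L^3=4L^2$, that is, $L(L-I)(2L-I)=0$. The eigenvalues of $L$ are therefore nonnegative, and $\langle c,c'\rangle=\langle c,c'c'\rangle=\langle Lc',c'\rangle\ge0$. ■

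## 4 An upper bound on the Hessian of trace powers

Our goal is the following statement.

*For every integer $k\ge2$ and all $u,h\in\mathcal J$, the function $P_k(u)=\mathrm{tr}(u^k)$ satisfies (1).*

We first express the quantities involved as sums over pairs of eigenvalues.

**Lemma 4.1** *Let $u=\sum_i\alpha_ic_i$ and $v=\sum_j\beta_jc'_j$ be spectral decompositions, and let $w_{ij}:=\langle c_i,c'_j\rangle\ge0$. For all real functions $\varphi,\psi$ defined at these eigenvalues,*

$$\langle\varphi(u),\psi(v)\rangle=\sum_{i,j}w_{ij}\,\varphi(\alpha_i)\psi(\beta_j), \tag{3}$$

$$\langle\varphi(u)+\psi(v),(v-u)^2\rangle=\sum_{i,j}w_{ij}\,\big(\varphi(\alpha_i)+\psi(\beta_j)\big)(\beta_j-\alpha_i)^2, \tag{4}$$

$$\|\varphi(v)-\varphi(u)\|^2=\sum_{i,j}w_{ij}\,\big(\varphi(\beta_j)-\varphi(\alpha_i)\big)^2. \tag{5}$$

**Proof**
The weights are nonnegative by Lemma 3.1, and (3) follows from bilinearity. By associativity of the scalar product,

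$$\begin{aligned}
\langle\varphi(u),(v-u)^2\rangle&=\langle\varphi(u),v^2\rangle-2\langle u\varphi(u),v\rangle+\langle u^2\varphi(u),e\rangle,\\
\|\varphi(v)-\varphi(u)\|^2&=\langle e,\varphi(v)^2\rangle-2\langle\varphi(u),\varphi(v)\rangle+\langle\varphi(u)^2,e\rangle.
\end{aligned}$$

Applying (3) to each term gives (5) and the part of (4) that contains $\varphi$. Exchanging $u$ and $v$ gives the part that contains $\psi$. ■

**Proposition 4.1** *Inequality (1) holds for every integer $k\ge2$ and all $u,h\in\mathcal J$.*

**Proof**
Let $f(s):=s^k$ and $g(s):=k(k-1)|s|^{k-2}$. Since $f''\le g$ and $g$ is convex, Taylor's formula gives, for all real $\alpha$ and $\beta$,

$$\begin{aligned}
f(\beta)-f(\alpha)-f'(\alpha)(\beta-\alpha)&=(\beta-\alpha)^2\int_0^1(1-\tau)\,f''\big((1-\tau)\alpha+\tau\beta\big)\,d\tau\\
&\le(\beta-\alpha)^2\left(\tfrac13g(\alpha)+\tfrac16g(\beta)\right).
\end{aligned}$$

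In the notation of Lemma 4.1, take $\alpha=\alpha_i$ and $\beta=\beta_j$, multiply by $w_{ij}\ge0$, and sum. Using (3) on the left and (4) on the right, we obtain

$$\mathrm{tr}f(v)-\mathrm{tr}f(u)-\langle f'(u),v-u\rangle\le\left\langle\tfrac13g(u)+\tfrac16g(v),\,(v-u)^2\right\rangle. \tag{6}$$

Now put $v=u+th$ and let $t\to0$. The eigenvalues of $u$ and $v$ stay in a bounded interval, on which $g$ has a Lipschitz constant $\ell$. Applying (5) to $g$ and to the identity function shows that $\|g(v)-g(u)\|\le\ell\|v-u\|=\mathcal O(|t|)$. Hence (6) becomes

$$P_k(u+th)-P_k(u)-t\langle f'(u),h\rangle\le\frac{t^2}{2}\langle g(u),h^2\rangle+\mathcal O(|t|^3).$$

The left side is a polynomial in $t$ with no constant term. Its linear term must vanish, because $t$ takes both signs. Its quadratic term is $\frac{t^2}{2}\langle P_k''(u)h,h\rangle$. Dividing by $t^2/2$ and passing to the limit, we conclude that

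$$\langle P_k''(u)h,h\rangle\le\langle g(u),h^2\rangle=k(k-1)\langle|u|^{k-2}h,h\rangle.$$ ■

The Lipschitz estimate drawn from (5) is the counterpart of a classical one for the Hilbert–Schmidt norm (see [Kit85]).

The proof used very little about the power function, so other trace functions can be handled without series expansions. For an open interval $I$, let $\mathcal J(I)$ be the set of elements whose eigenvalues all lie in $I$.

**Corollary 4.1** *Let $f$ be twice continuously differentiable on an open interval $I$, and let $F(u):=\mathrm{tr}f(u)$. Then $\mathcal J(I)$ is open, and $F$ is differentiable on it, with $F'(u)=f'(u)$. If $g:I\to\mathbb R$ is convex and $f''\le g$, then (6) holds for all $u,v\in\mathcal J(I)$. In that case, at every $u$ where $F$ is twice differentiable,*

$$\langle F''(u)h,h\rangle\le\langle g(u),h^2\rangle\qquad\text{for all }h\in\mathcal J. \tag{7}$$

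**Proof**
We have $\sum_iw_{ij}=\mathrm{tr}(c'_j)=1$, so (5) gives $\min_i|\beta_j-\alpha_i|\le\|v-u\|$ for each $j$. Thus, for $v$ near $u\in\mathcal J(I)$, the eigenvalues of $v$ stay in a compact subinterval of $I$. In particular $\mathcal J(I)$ is open.

A convex function on $I$ is Lipschitz on this subinterval. The proof of Proposition 4.1 therefore gives (6) and (7), with the second-order Taylor expansion of $F(u+th)$ in place of the polynomial.

Finally, apply (6) to $f$ and to $-f$ on the subinterval, with a large constant as $g$. This yields $F(v)-F(u)-\langle f'(u),v-u\rangle=\mathcal O(\|v-u\|^2)$, which identifies the gradient. ■

For example, if $f$ is a power series with nonnegative coefficients, as in [Bae06, Corollary 4.1], one can take $g(s)=f''(|s|)$ on its open interval of convergence. In the next two corollaries we verify the required differentiability directly. We write $\|h\|_\infty:=\max_i|\lambda_i(h)|$ and $\|h\|_1:=\sum_i|\lambda_i(h)|$.

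**Corollary 4.2** *The functions $F(u):=\mathrm{tr}\exp(u)$ and $E:=\ln F$ are smooth, and for all $u,h\in\mathcal J$,*

$$\langle F''(u)h,h\rangle\le\langle\exp(u),h^2\rangle,\qquad 0\le\langle E''(u)h,h\rangle\le\|h\|_\infty^2.$$

**Proof**
The product is a bounded bilinear map, so the series $\exp(u)=\sum_ku^k/k!$ can be differentiated term by term any number of times. The first inequality is (7) with $f=g=\exp$. Together with (3) for $v=h$, it gives

$$\langle E''(u)h,h\rangle=\frac{\langle F''(u)h,h\rangle}{F(u)}-\frac{\langle F'(u),h\rangle^2}{F(u)^2}\le\frac{\langle\exp(u),h^2\rangle}{\langle\exp(u),e\rangle}\le\|h\|_\infty^2.$$

For the lower bound we follow the usual proof of the Peierls–Bogoliubov inequality. For any $v$, the numbers $\pi_{ij}:=w_{ij}\exp(\alpha_i)/F(u)$ are nonnegative and sum to $1$. By (3) and Jensen's inequality,

$$E(v)-E(u)=\ln\sum_{i,j}\pi_{ij}\exp(\beta_j-\alpha_i)\ge\sum_{i,j}\pi_{ij}(\beta_j-\alpha_i)=\langle E'(u),v-u\rangle.$$

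Hence $E$ is convex. ■

**Corollary 4.3** *The function $d(u):=\mathrm{tr}(u\ln u)$ is smooth on $\Omega:=\mathcal J((0,\infty))$. If $u\in\Omega$ and $\mathrm{tr}(u)=1$, then*

$$\langle d''(u)h,h\rangle\ge\|h\|_1^2\qquad\text{for all }h\in\mathcal J.$$

**Proof**
Keep $F=\mathrm{tr}\exp$. By Corollary 4.1, $F'=\exp$ and $d'(u)=\ln u+e$. Fix $u\in\Omega$, put $H:=F''(\ln u)$, and choose $\gamma<\lambda_r(\ln u)$. Apply (7) on $(\gamma,\infty)$ to $f=-\exp$ and the constant $g=-\exp(\gamma)$. This gives $\langle Hz,z\rangle\ge\exp(\gamma)\|z\|^2$ for all $z$, so $H$ is positive definite.

The maps $\exp:\mathcal J\to\Omega$ and $\ln:\Omega\to\mathcal J$ are mutually inverse. By the inverse function theorem, $d$ is smooth and $d''(u)=H^{-1}$.

Write $h=\sum_i\lambda_i(h)c_i$, and let $z:=\sum_i\pm c_i$, with the signs chosen so that $\langle h,z\rangle=\|h\|_1$. Then $z^2=e$. The Cauchy–Schwarz inequality and Corollary 4.2 give

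$$\|h\|_1^2\le\langle H^{-1}h,h\rangle\langle Hz,z\rangle\le\langle d''(u)h,h\rangle\langle u,z^2\rangle=\langle d''(u)h,h\rangle\,\mathrm{tr}(u).$$ ■

## 5 Largest eigenvalue and sum of norms problems

We finish by recovering the two complexity results of [Bae06], with the smooth approximations chosen there.

Let $r\ge2$, let $b\in\mathcal J$, and let $A$ be a nonzero linear map from the normed space of Section 2 into $\mathcal J$. Put $\|A\|:=\max\{\|Ay\|_\infty:\|y\|\le1\}$ and

$$\phi(x):=\lambda_1(Ax-b),\qquad\phi_\mu(x):=\mu E\big((Ax-b)/\mu\big)-\mu\ln r.$$

Since $\lambda_1\le E\le\lambda_1+\ln r$, we have $\phi_\mu\le\phi\le\phi_\mu+\mu\ln r$. Corollary 4.2 gives

$$0\le\langle\phi_\mu''(x)y,y\rangle\le\|A\|^2\|y\|^2/\mu.$$

So (2) applies with $C=\|A\|^2$ and $D=\ln r$. The largest eigenvalue of $Ax-b$ is minimized over $Q$ to within $\epsilon$ once

$$N+1\ge\frac{4\|A\|}{\epsilon}\sqrt{\frac{D_1\ln r}{\sigma_1}}.$$

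Next, consider $\phi(x):=\sum_{j=1}^p\|A_jx-b_j\|_2$ on the Euclidean ball $\{x\in\mathbb R^n:\|x\|_2\le R\}$, where $b_j\in\mathbb R^m$ and the $A_j$ are nonzero $m\times n$ matrices. Let $s_j$ be the largest singular value of $A_j$, and let $M:=\sum_js_j$.

The spin algebra is $\mathbb R\times\mathbb R^m$ with the product $(y_0,y)(z_0,z):=(y_0z_0+y^Tz,\;y_0z+z_0y)$. It has rank $2$, and the eigenvalues of $(y_0,y)$ are $y_0\pm\|y\|_2$. The $j$-th term of $\phi$ is thus the largest eigenvalue of $(0,A_jx-b_j)$.

Smooth this term as above, with parameter $\mu s_j$. Its error is at most $\mu s_j\ln2$, and its gradient has Lipschitz constant $s_j/\mu$. Summing over $j$ gives $C=M$ and $D=M\ln2$. With $d_1(x):=\|x\|_2^2/2$ we have $\sigma_1=1$ and $D_1=R^2/2$. By (2), accuracy $\epsilon$ is reached once

$$N+1\ge\frac{2\sqrt{2\ln2}\;MR}{\epsilon}.$$
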